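# THE PERSISTENT MEMORY CAPACITY OF PRECISION-LOCAL SEQUENCE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model whose predictions depend only weakly on distant tokens can still preserve information by rewriting it into the tokens it generates. We determine how much. Suppose that the next-token log-probabilities can be recovered within $\varepsilon$ from fewer than $(a/\varepsilon)^p$ recent tokens. For every $p>2$, the largest message that a prompt can keep readable from $N$ consecutive tokens, arbitrarily late in generation, has
$$(1+o(1))\,\frac{(p-1)^2}{2p(p-2)}\,a^2N^{1-2/p}$$
nats. This is exactly the fraction $(1-1/p)^2$ of what can be read immediately after the prompt. The upper bound holds for every architecture, state size, and vocabulary. Time-invariant models with 32 tokens approach it and admit evaluation in time polynomial in $N$ and $1/\varepsilon$. At the critical exponent $p=2$, the capacity is $\Theta(a^2\log N)$ for large $a$. The upper bound comes from a rule that extrapolates logits across context lengths. For $p>2$, this rule is also asymptotically minimax for restarting a model without its cache.

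## 1 INTRODUCTION

Anonymous (2026) measures forgetting by *precision locality*, the context needed to recover a model's output to a given error. That paper also shows that a contractive selective state-space model (SSM) cannot track a global mean unless its contraction weakens or its magnitudes grow. This result concerns one architecture, one target, and a supplied input sequence. The question behind it is general: how much persistent memory does a given rate of forgetting permit?

Generation makes this question nontrivial. A model can copy information forward before it loses access to it, so weak dependence on distant tokens need not erase a prompt. However, every copy passes through sampling noise, and the correction of a damaged copy is subject to the same locality constraint.

For example, suppose that error $\varepsilon$ requires fewer than $\varepsilon^{-4}$ tokens of context. We show that a prompt can place about $\sqrt N$ nats in the first $N$ generated tokens. If the message must be readable from every window over a horizon much longer than $N$, the limit falls to $\frac9{16}\sqrt N$. Keeping it forever costs nothing further.

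The closest earlier results concern whether *any* information survives. In ergodic theory, an autoregressive model is called a $g$-function. Bramson & Kalikow (1993) constructed a positive continuous one with several stationary laws. Johansson & Öberg (2003) proved uniqueness for square-summable variations, and Berger, Hoffman & Sidoravicius (2018) showed that the exponent two is optimal. Berger et al. (2023) proved uniqueness at the critical rate for small constants. These results locate the threshold without measuring the storage available above it. In machine learning, Chen et al. (2025) and Zhou (2026) relate long-range information to state size, while Xiang (2026) studies the decay of a prompt's influence in transformers. Here state size is unrestricted, and locality is the only constraint. We obtain three results:

1. **An exact capacity.** For every $p>2$, we determine the persistent and immediate capacities, including their leading constants (Theorem 3.1).
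2. **The critical order.** At $p=2$ and large $a$, the persistent capacity grows as $a^2\log N$, up to absolute constants (Theorem 3.2).
3. **An optimal restart rule.** Extrapolating windowed logits reduces the guaranteed average loss after discarding a cache by the factor $(1-1/p)^2$. For $p>2$, no rule has a better asymptotic guarantee (Theorem 4.1 and Corollary 4.2).

## 2 PRECISION LOCALITY AND THE STORAGE MODEL

Logarithms are natural. A *history* is a left-infinite sequence over a finite vocabulary. A *model* assigns a positive next-token distribution $g(\cdot\mid x)$ to each history $x$. A prompt occupies times $t\le0$, and $X_1,X_2,\dots$ are then sampled from $g$. Write $R_kx$ for the last $k$ tokens of $x$.

We apply Definition 2.1 of Anonymous (2026) to log-probabilities in the maximum norm:
$$E_g(k)=\inf_G\sup_x\|\log g(\cdot\mid x)-G(R_kx)\|_\infty,\qquad H_g(\varepsilon)=\min\{k:E_g(k)\le\varepsilon\}.$$
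Let $\mathcal M(p,a)$ contain all models with $H_g(\varepsilon)<(a/\varepsilon)^p$ for every $\varepsilon>0$. Equivalently,
$$E_g(k-1)\le e_k\quad(k\ge1),\qquad e_k=ak^{-\alpha},\quad \alpha=1/p. \tag{1}$$
Because $E_g(k)\to0$, a sufficiently long finite suffix can replace a prompt over any finite horizon, with arbitrarily small error.

**Definition 2.1 (Capacity).** A model *stores* $M$ messages at window length $N$ if there are $M$ prompts, possibly random, and a decoder $\psi$ such that
$$\limsup_{T\to\infty}\Pr\big[\psi(X_{T+1},\dots,X_{T+N})\ne i\ \big|\ \text{prompt }i\big]\le1/N\qquad(1\le i\le M).$$
The *persistent capacity* $C_{\rm pers}(N)$ is the supremum of $\log M$ over $\mathcal M(p,a)$. The *immediate capacity* $C_{\rm imm}(N)$ imposes the error bound only at $T=0$.

The model may depend on $N$. Our upper bounds hold with any vanishing error in place of $1/N$.

## 3 SHARP CAPACITY LAWS

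Table 1: Persistent capacity in nats, for fixed $p,a$ and large $N$.

| Regime | $C_{\rm pers}(N)$ |
|---|---|
| $p<2$, or $p=2$ and $a<1$ | $0$, by Berger et al. (2023); see Appendix A.2 |
| $p=2$ and $a\ge a_*$ | $\Theta(a^2\log N)$ |
| $p>2$ | $(1+o(1))\frac{(p-1)^2}{2p(p-2)}a^2N^{1-2/p}$ |

The governing quantity is
$$\Gamma_N=\frac12\sum_{k=1}^N\big(ke_k-(k-1)e_{k-1}\big)^2. \tag{2}$$
For $p\ge2$, it satisfies $\Gamma_N\sim\frac12(1-\alpha)^2\sum_{k\le N}e_k^2$.

**Theorem 3.1 (Exact capacity).** *Fix $p>2$ and $a>0$. As $N\to\infty$,*
$$C_{\rm pers}(N)\sim\Gamma_N\sim\frac{(p-1)^2}{2p(p-2)}a^2N^{1-2/p},\qquad C_{\rm imm}(N)\sim\frac{p}{2(p-2)}a^2N^{1-2/p}.$$
*Every fixed fraction less than one of $C_{\rm pers}(N)$ is attained by a model with 32 tokens and deterministic periodic prompts. This model has a description of length $\mathrm{poly}(N)$, and its log-probabilities can be evaluated within $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$.*

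The construction divides the message into short pieces and assigns each piece its own residue class of times, called a *lane*. Each lane continually decodes and retransmits a layered code, whose later layers use longer windows and weaker signals. These codes consume almost all of the locality budget. The remainder supports an infinite hierarchy of redundant copies, which periodically rewrites each lane. The proof is in Appendices A and B.

Layered decoding comes from superposition coding (Cover, 1972) and priority encoding (Albanese et al., 1996). The analysis of a single layer is that of orthogonal signaling (Gallager, 1968). Copying downward through a hierarchy follows Berger, Hoffman & Sidoravicius (2018). The additional constraint here is that each layer must be *encoded* from the same short window from which it is decoded.

**Theorem 3.2 (Critical capacity).** *There are absolute constants $a_*,c_*>0$ such that, for $p=2$, every $a\ge a_*$, and all sufficiently large $N$,*
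$$c_*a^2\log N\le C_{\rm pers}(N)\le\big(\tfrac18+o(1)\big)a^2\log N.$$

At this exponent each scale carries only a bounded number of bits, so no scale can transmit a full copy. Instead, each scale sends two edits to the estimate held below it (Appendix C). A by-product is nonuniqueness of the stationary law at variation rate $O(k^{-1/2})$, which Berger et al. (2023) pose as a challenge.

## 4 RESTARTING WITHOUT A CACHE

The direct use of a locality certificate predicts from the center $c_k$ of the certified interval for each log-probability. Its leading loss guarantee is $\frac12\sum e_k^2$. We instead use the extrapolated logits
$$\pi_k=c_k+(k-1)(c_k-c_{k-1}). \tag{3}$$
Contrasting long-context and short-context logits is a known decoding heuristic (Malkin et al., 2022). With suitable centers, the coefficient in (3) gives a worst-case guarantee.

**Theorem 4.1 (Extrapolation bound).** *Let $e_k>0$ be any nonincreasing sequence with $ke_k$ nondecreasing, and suppose $E_g(k-1)\le e_k$ for all $k$. There are distributions $q_k(\cdot\mid x)$, depending only on $R_{k-1}x$, such that for every history $x$ and every $N$,*
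$$\sum_{k=1}^N\mathrm{KL}\big(g(\cdot\mid x)\,\|\,q_k(\cdot\mid x)\big)\le\Gamma_N^+:=\Gamma_N+\tfrac43\exp(2e_1)\sum_{k=1}^Ne_k^3 .$$

Under (1) with $p\ge2$, we have $\Gamma_N^+\sim\Gamma_N$. If the cache is discarded after time $T$, the loss over the next $N$ tokens is
$$\mathcal L_T=\sum_{k=1}^N\mathrm{KL}\big(g(\cdot\mid X_{<T+k})\,\|\,q_k(\cdot\mid X_{<T+k})\big).$$

**Corollary 4.2 (Minimax restart loss).** *On every token sequence and for every horizon $J$,*
$$\frac1J\sum_{T=0}^{J-1}\mathcal L_T\le\Big(1+\frac NJ\Big)\Gamma_N^+. \tag{4}$$
*For $p>2$, no predictors using only the tokens after the restart can guarantee long-run average loss below $(1-o(1))\Gamma_N$ throughout $\mathcal M(p,a)$.*

A model can use its full budget across one chosen boundary. Inequality (4) shows that it cannot do so across all boundaries at once, which accounts for the gap between the two capacities.

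## 5 CONCLUSION

For every $p>2$, precision locality determines persistent capacity asymptotically, and the same quantity is the minimax cost of losing a cache. The attaining models are purpose-built, and we make no claim that training finds them. At $p=2$ we determine only the order of growth for large $a$. The leading constant there and the range $1\le a<a_*$ are not settled by this paper.

## A UPPER BOUNDS

### A.1 Proof of Theorem 4.1

For real $y_1,\dots,y_N$,
$$\sum_{k=1}^N\big(ky_k-(k-1)y_{k-1}\big)^2=Ny_N^2+\sum_{k=2}^Nk(k-1)(y_k-y_{k-1})^2. \tag{5}$$
Indeed, the $k$th summands differ by $ky_k^2-(k-1)y_{k-1}^2$, which telescopes. This is the running-variance identity of Welford (1962).

Fix a token $v$. Over histories with a given suffix of length $k-1$, the values of $\log g(v\mid\cdot)$ lie in an interval of length $2e_k$. Since $e_k\le e_{k-1}$, we can inductively choose this interval inside the one chosen for the shorter suffix. Its center $c_k(v,x)$ depends only on $R_{k-1}x$ and satisfies
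$$|\log g(v\mid x)-c_k|\le e_k,\qquad |c_k-c_{k-1}|\le e_{k-1}-e_k.$$

Define $\pi_k$ by (3), let $q_k\propto\exp\pi_k$, and put $w_k=\log g-\pi_k$. Apply (5) first to $y_k=\log g-c_k$ and then to $y_k=e_k$. This gives
$$\sum_{k=1}^Nw_k(v)^2\le2\Gamma_N\qquad\text{for every }v. \tag{6}$$
Moreover, $|w_k|\le e_k+(k-1)(e_{k-1}-e_k)\le2e_k$, because $ke_k$ is nondecreasing. With expectations over $v\sim g(\cdot\mid x)$,
$$\mathrm{KL}(g\|q_k)=\mathbb Ew_k+\log\mathbb E\exp(-w_k)\le\mathbb E[w_k+\exp(-w_k)-1]\le\tfrac12\mathbb Ew_k^2+\tfrac43\exp(2e_1)e_k^3. \tag{7}$$
Sum over $k$ and use (6). ∎

### A.2 From restart loss to capacity

Group the terms of $\sum_{T<J}\mathcal L_T$ by the time $t=T+k$. There are at most $J+N$ groups, and Theorem 4.1 bounds each by $\Gamma_N^+$. This proves (4).

Let $\Theta$ be a uniform message and $W_T=(X_{T+1},\dots,X_{T+N})$. The predictors $q_1,\dots,q_N$ define a law on windows that does not depend on $X_{\le T}$. Data processing, the variational bound for mutual information, and the chain rule give
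$$I(\Theta;W_T)\le I(X_{\le T};W_T)\le\mathbb E\mathcal L_T. \tag{8}$$
By (4), $\liminf_T\mathbb E\mathcal L_T\le\Gamma_N^+$. Fano's inequality now yields
$$(1-1/N)\log M\le\Gamma_N^++\log2.$$
This proves the persistent upper bounds in Theorems 3.1 and 3.2.

For immediate capacity, take $q_k\propto\exp c_k$. Then $|w_k|\le e_k$ in (7), and (8) at $T=0$ gives $C_{\rm imm}(N)\le(\frac12+o(1))\sum_{k\le N}e_k^2$.

Inequality (8) holds for all restart predictors. Applied to the storing models of Appendix B, it and Fano's inequality prove the lower bound in Corollary 4.2.

Finally, Berger et al. (2023, Theorem 1) prove that a positive continuous model has a unique stationary law if $\limsup_k\sqrt k\,\mathrm{var}_k\log g<2$. In our notation, $\mathrm{var}_k\log g=2E_g(k)$, so this covers the first row of Table 1. The time-averaged window laws from all prompts then have the same limit. No two messages can both be decoded with error bounded below $1/2$.

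## B CAPACITY-ACHIEVING MODELS

In this and the next appendix, a token is a vector of signs that are conditionally independent given the history. We specify their conditional means. Ties in decoders are broken by a fixed rule. We use two elementary facts.

**Noise.** Let $\xi_t$ be one coordinate minus its conditional mean. For fixed weights $x_t$ and $y>0$, the Azuma–Hoeffding inequality gives
$$\Pr\Big[\sum_tx_t\xi_t\ge y\Big]\le\exp\Big(-\frac{y^2}{2\sum_tx_t^2}\Big). \tag{9}$$
This also holds conditionally on the history before the first term.

**Locality.** Suppose each mean is a sum of terms whose amplitudes total at most $b<1$. Suppose also that the terms not determined by the last $k-1$ tokens have total amplitude at most $y$, summed over all coordinates. Dropping those terms shows that
$$E_g(k-1)\le y/(1-b). \tag{10}$$

Throughout Appendix B, $0<\alpha<1/2$. Fix $\eta\in(0,1/10)$, then an integer $Q\ge2$, then a large constant $B$. Asymptotic notation refers to $N\to\infty$ with these fixed.

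### B.1 A layered code for one lane

Put
$$\Lambda=\Big\lfloor\frac{N^{1-2\alpha}}{B\log N}\Big\rfloor,\qquad h=\Big\lfloor\frac N{Q\Lambda}\Big\rfloor,\qquad m=\Lambda h\sim N/Q.$$
Time $t$ has *lane* $t\bmod\Lambda$ and *index* $\lfloor t/\Lambda\rfloor\bmod Qh$. Any $qm$ consecutive times contain $qh$ times of each lane, with consecutive indices.

**Amplitudes and correlations.** Let $y_q=(1-5\eta)e_{qm}$. For $q<Q$, set
$$\delta_q=y_q-y_{q+1},\qquad\beta_q=(q+1)\delta_q,$$
and set $\delta_Q=\beta_Q=y_Q$. Define $\rho_1=0$ and $\rho_q=(q-1)\delta_{q-1}/\beta_q$ for $q\ge2$.

The sequence $qy_q$ is strictly concave, which gives $\rho_q<1$ for $q<Q$. It is strictly increasing, which gives $\rho_Q<1$. The $\rho_q$ do not depend on $N$. Since $\beta_q=\delta_q+\rho_{q+1}\beta_{q+1}$ for $q<Q$,
$$\beta_q=\sum_{j\ge q}\delta_j\,\rho_{q+1}\cdots\rho_j. \tag{11}$$

**Rate.** Layer $q$ has signal-to-noise ratio $s_q$ and carries $r_q$ bits, where
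$$s_q=qh\beta_q^2(1-\rho_q^2),\qquad r_q=\Big\lfloor\frac{(1-3\eta)s_q}{2\log2}\Big\rfloor.$$
Here $s_q\sim\kappa_qB\log N$ for constants $\kappa_q>0$ independent of $B$. Substitution and (5) give
$$\frac1h\sum_qs_q=Qy_Q^2+\sum_{q<Q}q(q+1)\delta_q^2=\sum_{q=1}^Q\big(qy_q-(q-1)y_{q-1}\big)^2.$$
Each lane holds $r=\sum_qr_q$ bits, so the whole message has $R=\Lambda r$ bits, and
$$R\log2\sim(1-3\eta)(1-5\eta)^2\,\frac{a^2}2\Big(\frac NQ\Big)^{1-2\alpha}\sum_{q=1}^Q\big(q^{1-\alpha}-(q-1)^{1-\alpha}\big)^2. \tag{12}$$
As $Q\to\infty$, the last sum is asymptotic to $(1-\alpha)^2Q^{1-2\alpha}/(1-2\alpha)$. Small $\eta$ and large $Q$ therefore bring (12) arbitrarily close to $\Gamma_N$ in ratio. It remains to store these $R$ bits.

**Codewords.** For each layer $q$, word $u\in\{\pm1\}^{r_q}$, and index $i$, draw an independent sign $f_q(u,i)$ with mean $\rho_q$. For a lane message $w=(w_1,\dots,w_Q)$, define
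$$b^w(i)=\sum_{q=1}^Q\delta_q\prod_{j\le q}f_j(w_j,i),\qquad \chi_q^w(i)=\big(f_q(w_q,i)-\rho_q\big)\prod_{j<q}f_j(w_j,i).$$
Suppose $w,w'$ agree in their first $q-1$ parts. Independence and (11) give
$$\mathbb E[\chi_q^{w'}b^w]=\beta_q(1-\rho_q^2)\mathbf 1[w_q'=w_q],\qquad\mathbb E[(\chi_q^{w'})^2]=1-\rho_q^2.$$
Put $V_q=qh(1-\rho_q^2)$ and $\mu_q=\beta_qV_q$, so that $s_q=\mu_q^2/V_q$. We fix the signs so that
$$\sum_{i\in I}\chi_q^{w'}(i)b^w(i)=\mu_q\big(\mathbf 1[w'_q=w_q]+o(1)\big),\qquad\sum_{i\in I}\chi_q^{w'}(i)^2=(1+o(1))V_q, \tag{13}$$
uniformly over all such $q,w,w'$ and all cyclic intervals $I$ of $qh$ indices.

Such signs exist. There are only $\mathrm{poly}(N)$ conditions, since $r=O(\log N)$. Also $|b^w|=O(\beta_q)$, so Hoeffding's inequality bounds the probability of an error exceeding $h^{-1/3}$ in either $o(1)$ term by $\exp(-\Omega(h^{1/3}))$. Since $h\ge N^{2\alpha}$ for large $N$, a union bound applies.

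**Decoding.** One coordinate $Y_t$ carries all lanes. For $q=1,\dots,Q$ in order, the decoder for a lane chooses $w_q$ to maximize $\sum_s\chi_q^w(i_s)Y_s$. The sum runs over this lane's times $s$ among the last $qm$, and $i_s$ is the index of $s$. Thus the first $q$ decoded parts depend on only the last $qm$ tokens.

**Lemma B.1.** *Fix $t>N$, a lane, and a lane message $w$. For large $B$, there is an event of probability at most $N^{-10}$, called a lane fault, outside which the following holds. If $Y_s$ has conditional mean $b^w(i_s)$ at every time of this lane in $[t-Qm,t)$, then the decoder returns $w$.*

*Proof.* Declare a fault if, for some $q$, one of the following occurs:

- $\sum_s\chi_q^w(i_s)\xi_s<-\eta\mu_q/2$;
- $\sum_s\chi_q^{w'}(i_s)\xi_s>(1-\eta)\mu_q$ for some $w'$ that first differs from $w$ in part $q$.

Without a fault, (13) shows that the correct part wins at each step. By (9), the fault probability is at most
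$$\sum_q\Big[\exp\big(-(\eta^2/8-o(1))s_q\big)+2^{r_q}\exp\big(-((1-\eta)^2/2-o(1))s_q\big)\Big].$$
Since $(1-\eta)^2-(1-3\eta)\ge\eta$, this is at most $N^{-10}$ for large $B$. ∎

### B.2 A hierarchy that supplies the time and repairs the lanes

The lanes need a clock, and they eventually suffer faults. Both problems can be handled with a small share of the locality budget.

Number the message bits $\theta[0],\dots,\theta[R-1]$, assigning bits $r\lambda,\dots,r\lambda+r-1$ to lane $\lambda$. Put $S=2rQm$ and $P=\Lambda S\le N^2$. The *phase* $\tau=t\bmod P$ determines the lane and index of $t$. It lies in *slot* $\lfloor\tau/S\rfloor$. Define schedules
$$\iota_0(\tau)=r\lfloor\tau/S\rfloor+(\tau\bmod r),\qquad\iota_j(\tau)=\tau\bmod R\quad(j\ge1).$$
Schedule 0 repeats one lane's bits during each slot. The other schedules cycle through the whole message.

Choose $c:\mathbb Z_P\to\{\pm1\}$ whose windows of length $m$ at any two distinct phases differ in at least $m/10$ places. Random signs work. The $m$ compared pairs form a graph of maximum degree two, so at least $m/3$ of them are disjoint. Each pair of phases therefore fails with probability $\exp(-\Omega(m))$. Windows of any length $\ell\ge m$ then differ in at least $\ell/20$ places.

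Fix $\gamma>0$ with $2\alpha(1+\gamma)<1$ and a rational $L\in(4,2^p)$. Set
$$\ell_0=m,\qquad\ell_1=\lceil N^{1+\gamma}\rceil,\qquad\ell_{j+1}=\lfloor L\ell_j\rfloor\quad(j\ge1).$$
Let $a_0$ be the largest power of two at most $\eta e_{2\ell_1}$, and put $a_j=2^{-j}a_0$. Since $L^\alpha<2$,
$$a_j\le\eta e_{2\ell_{j+1}}. \tag{14}$$

**Signals.** Add coordinates $C^0,C^1,D^0,D^1$. Level $j\ge0$ reads the two whose superscript is $j\bmod2$, and forms estimates $\hat\tau_j(t)$ and $\hat\theta_j(t)$. Level $j+1$ addresses level $j$ by adding
$$a_j\,c\big(\hat\tau_{j+1}(t)\big)\qquad\text{and}\qquad a_j\,\hat\theta_{j+1}(t)\big[\iota_j(\hat\tau_{j+1}(t))\big]$$
to the means of those $C$ and $D$ coordinates, respectively.

**Estimates.** For each $s\in[t-\ell_j,t)$, level $j$ subtracts the signals addressed to levels $j-2,j-4,\dots$, obtaining residuals $\tilde C_s,\tilde D_s$. It chooses $\hat\tau_j(t)$ to maximize $\sum_sc(\tau-t+s)\tilde C_s$ over $\tau$. It estimates bit $\nu$ by the sign of the sum of $\tilde D_s$ over those $s$ with $\iota_j(\hat\tau_j(t)-t+s)=\nu$.

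The subtracted signals involve only estimates at levels below $j$. By induction, level $j$'s estimates are well-defined, time-invariant functions of the last $2\ell_j$ tokens.

**Prompt.** For $s\le0$, set both $C$ coordinates to $c(s)$, both $D$ coordinates to $\theta[s\bmod R]$, and $Y_s=1$.

Call level $j\ge1$ *correct* at $t$ if $\hat\tau_j(t)=t\bmod P$ and $\hat\theta_j(t)=\theta$. For level 0, require the correct phase and, during the second half of slot $\lambda$, the correct bits of lane $\lambda$.

**Lemma B.2.** *At each $t>m$, level 0 is correct with probability at least $1-N^{-10}$.*

*Proof.* Correctness at $(j,t)$ follows from the positivity of at most $P+R$ sums, one for each wrong phase and each required bit. Each has the form $\sum_{s\in A}x_s\cdot\text{residual}_s$, where $x_s$ is the intended sign. For a wrong phase, $A$ is the disagreement set and $|A|\ge\ell_j/20$. For a bit, $|A|\ge\ell_j/(2R)$ when $j\ge1$, and $|A|\ge m/(2r)$ when $j=0$.

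Suppose level $j+1$ is correct at all positive times in the window. Unsubtracted signals addressed to higher levels have total amplitude at most $a_j/3$. A positive time therefore contributes at least $2a_j/3+x_s\xi_s$. For $j\ge1$, a prompt time contributes at least $1-2a_0\ge a_j$. Level $j$ is thus correct unless, for one of these sets,
$$\sum_{s\in A,\ s\ge1}x_s\xi_s\le-a_j|A|/2.$$
Call this a fault at $(j,t)$. By (9), each set has probability at most $\exp(-a_j^2|A|/8)$. Our parameters give
$$\frac{a_0^2m}{r}=\Omega\Big(\frac{N^{1-2\alpha(1+\gamma)}}{\log N}\Big),\qquad\frac{a_j^2\ell_j}R=\Omega\big(N^{\gamma(1-2\alpha)}(L/4)^j\big)\quad(j\ge1).$$
For some $\gamma'>0$, a fault at $(j,t)$ consequently has probability at most $\exp(-N^{\gamma'}(L/4)^j)$.

An incorrect estimate is caused either by a fault or by an incorrect estimate one level higher at an earlier positive time. Tracing backward must end at a fault. If this occurs at level $j$, its time is within $\ell_0+\dots+\ell_{j-1}\le\ell_j$ of $t$. Finally,
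$$\sum_{j\ge0}(\ell_j+1)\exp\big(-N^{\gamma'}(L/4)^j\big)\le N^{-10}.\qquad∎$$

### B.3 The complete model

At time $t$, the model uses $\hat\tau_0(t)$ to determine the lane $\lambda$ and index $i$. If this phase lies in the second half of slot $\lambda$, it takes $w$ from level 0's estimate of that lane. Otherwise it takes $w$ from the lane decoder. It gives $Y_t$ mean $b^w(i)$. The five sign coordinates make 32 tokens.

**Locality.** Term $q$ of $b^w$ depends on the last $qm$ tokens. Terms not determined by the last $k-1$ tokens have $qm\ge k$, and their amplitudes telescope to at most $(1-5\eta)e_k$. Undetermined hierarchy signals have $2\ell_{j+1}\ge k$. There are two per level, so (14) bounds their total amplitude by $4\eta e_k$. The amplitudes in every coordinate sum to $o(1)$. Hence (10) gives $E_g(k-1)\le e_k$ for all $k$ once $N$ is large.

**Storage.** Let $t\ge3N^2$. By Lemmas B.1 and B.2, except with probability $(2P+1)(\Lambda+1)N^{-10}\le1/N$, the interval $[t-2P,t]$ contains no error at level 0 and no lane fault for the true lane messages.

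For each lane, this interval contains the entire second half of its slot, which has length at least $Qm$. During that half-slot the lane transmits its true codeword, whatever its earlier state. By Lemma B.1 and induction on time, it continues to do so up to time $t$. The reader computes $\hat\tau_0(t)$ and decodes every lane from the last $Qm\le N$ tokens. Together with (12), this proves the persistent lower bound.

**Evaluation.** The tables $f_q$ and $c$ have polynomial size. The term containing $\rho_q$ is common to all candidates in a lane decoder, so that decoder compares integers. The hierarchy compares dyadic rationals. Rounding each $\delta_q$ down to a rational, with relative error at most $1/N$, preserves (13) and locality. Accuracy $\varepsilon$ requires only $\log_2(1/\varepsilon)+O(1)$ levels, whose estimates can be tabulated over $\mathrm{poly}(N,1/\varepsilon)$ positions. Every decoder tries polynomially many candidates. This gives the stated running time.

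### B.4 Immediate capacity

Let $n=\lfloor(1-6\eta)\sum_{k\le N}e_k^2/(2\log2)\rfloor$, so $n=o(N)$. Use tokens $(U,Y)$, with $U$ a fair sign. A *marker* is a run of $n$ plus signs followed by a minus sign in $U$. The prompt ends in a marker, with $\theta\in\{\pm1\}^n$ written in the last $n$ of its $Y$ coordinates.

If the latest marker ended $k\le N$ positions ago, the model reads the word $\theta$ beneath it. It gives $Y$ mean $b^\theta_k=(1-\eta)e_{k+n}f(\theta,k)$, for fixed signs $f$. Otherwise the mean is zero. A suffix of length $j-1$ either contains a whole marker and determines the mean, or bounds its magnitude by $(1-\eta)e_j$. Thus (1) holds for large $N$.

Put $s=\sum_k(b_k^\theta)^2\sim(1-\eta)^2\sum_{k\le N}e_k^2$. For independent fair signs $f$, the inner product of two distinct codewords exceeds $xs$ with probability at most $\exp(-x^2s/(2e_n^2))$. Since $e_n\to0$ and $n=O(s)$, we can fix $f$ so that all these inner products are at most $o(s)$.

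A new marker appears within $N$ steps with probability at most $N2^{-n}$. As in Lemma B.1, maximum-correlation decoding adds error at most
$$\exp(-\eta^2s/8)+2^n\exp(-(1-\eta)^2s/2).$$
Because $(1-\eta)^4>1-6\eta$, the total is below $1/N$. Letting $\eta\to0$ completes the proof of Theorem 3.1. ∎

## C THE CRITICAL EXPONENT

We prove the lower bound in Theorem 3.2. Random markers for synchronization follow Berger, Hoffman & Sidoravicius (2018). Correction by backtracking is familiar from interactive coding (Schulman, 1992).

### C.1 Registers and edits

Fix large absolute integer constants $K,W$ and an integer $B\ge1$. For $j\ge1$, put $n_j=WB\,16^j$. Tokens are $(U,Z^0,Z^1)$, with $U$ a fair sign.

**Markers.** A level-$j$ marker is the word in $U$ of length $\lceil\log_2(Kn_j)\rceil$ consisting of plus signs followed by one minus sign. Let $A_j(t)$ be the last time in $[t-K^2n_j,t)$ at which such a marker ends, or $t-1$ if there is none. Put
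$$\sigma_j(t)=A_j(t)-2K^2n_j.$$
Call $(j,t)$ *synchronized* if a marker ends in $[t-K^2n_j,t-n_j)$ and none ends in $[t-n_j,t)$. In that case $A_j$ is constant on $[t-n_j,t]$.

A marker ends in the second interval with probability at most $1/K$. Markers cannot overlap, so their indicators have nonpositive covariances. By Chebyshev's inequality, the first interval has none with probability at most $2K/(K^2-1)\le3/K$. Synchronization thus fails with probability at most $4/K$. Both this event and $A_j(t)$ depend only on $U$ in $[t-2K^2n_j,t)$.

**Registers.** Consider the tree of strings over an alphabet of size $2^B$. Register $m_j(t)$ is a string of length at most $j$, and $m_0(t)$ is empty. An *instruction* consists of two moves, each of which stays, deletes the last symbol, or appends a specified symbol. Moves that would leave the allowed strings are ignored.

There are at most $16^B$ instructions. Assign them codewords in $\{\pm1\}^{n_j}$ at pairwise Hamming distance at least $n_j/4$. Random words suffice, since $256^B\exp(-n_j/8)<1$.

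At time $s$, take the instruction that moves from $m_{j-1}(\sigma_j(s))$ toward $m_{j+1}(\sigma_j(s))$, truncated to length $j$, stopping if it arrives. The signal $\phi_j(s)$ is $4^{-j}$ times entry $(s-A_j(s))\bmod n_j$ of its codeword. The mean of $Z^0$ is the sum of the even-numbered signals, and that of $Z^1$ is the sum of the odd-numbered signals.

To define $m_j(t)$, subtract $\phi_{j-2},\phi_{j-4},\dots$ from $Z^{j\bmod2}$ on $[t-n_j,t)$. Choose the instruction whose codeword, aligned by $A_j(t)$, has greatest correlation with this residual. Apply it to $m_{j-1}(\sigma_j(t))$.

The subtracted signals involve only registers below $j$. By induction, $m_j$ and $\phi_j$ are time-invariant functions of the last $O(K^2n_j)$ tokens. The amplitudes sum to $1/3$, so (10) gives
$$E_g(k-1)\le a_*\sqrt{B/k}$$
for an absolute constant $a_*$. Given $a\ge a_*$, take $B=\lfloor a^2/a_*^2\rfloor$.

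### C.2 Tracing errors backward

Fix an infinite string $\theta$, with prefixes $\theta_j$. Temporarily delete all signals above level $J$ and replace $m_{J+1}$ by $\theta_{J+1}$. This is a positive finite-order Markov chain, which we run in stationarity. Let $d_j(t)$ be the tree distance from $m_j(t)$ to $\theta_j$. Then $d_0=d_{J+1}=0$.

Call $(j,t)$ *noisy* if, for some ordered pair of aligned codewords $x,x'$ with disagreement set $A\subset[t-n_j,t)$,
$$\sum_{s\in A}x_s\xi_s\le-4^{-j}|A|/2.$$
Future values of $U$ are independent of the present and past. Conditioning on all of $U$ therefore preserves (9). Given $U$ and the tokens before its window, a node is noisy with probability at most $256^B\exp(-WB/32)$.

Call a node *good* if it is synchronized and not noisy, and *bad* otherwise. Unsubtracted higher signals have amplitude at most $4^{-j}/15$, so a good node decodes its instruction correctly. Writing $\sigma=\sigma_j(t)$, we claim that
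$$d_j(t)\le\begin{cases}\max\{d_{j-1}(\sigma)-1,\ d_{j+1}(\sigma)-1,\ 0\}&\text{at a good node},\\ d_{j-1}(\sigma)+3&\text{at any node}.\end{cases} \tag{15}$$

The starting string is within $d_{j-1}(\sigma)+1$ of $\theta_j$, which proves the second line. For the first, $\theta_{j+1}$ is a leaf among strings of length at most $j+1$. The truncated target is therefore within $\max\{d_{j+1}(\sigma)-1,0\}$ of $\theta_j$. Along a shortest path in a tree, distance to a fixed vertex first decreases and then increases. So either both moves decrease the distance to $\theta_j$, or the result is no farther from $\theta_j$ than the target. This proves (15).

Suppose $d_j(t)\ge x\ge1$. From a good node, step to whichever of $(j\pm1,\sigma)$ increases $d$ by at least one. From a bad node, step to $(j-1,\sigma)$, which decreases $d$ by at most three. Stop when $d=0$.

After $k$ steps, $f$ of them from bad nodes, the distance is at least $x+k-4f$. If the path stops, then $k\ge x/3$ and $f\ge k/4$. If it never stops, then $f\ge k/5$ for large $k$, because distances are at most $2J$. In either case, some path of length $k\ge x/3$ has at least $k/5$ bad nodes.

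Fix one of the $2^k$ sequences of up and down choices, and put $\nu=\max\{4/K,\ 256\exp(-W/32)\}$. Exploring backward, each node examines fresh values of $U$. Any $f$ specified nodes are therefore all unsynchronized with probability at most $\nu^f$. Given $U$, the path is fixed and its decoding windows are disjoint. Conditioning forward in time gives the same bound for $f$ specified nodes to be noisy.

One of these two failure types occurs at least $k/10$ times. Choose $K,W$ so that $4\nu^{1/10}\le2^{-30}$. Summing over paths and subsets of their nodes gives
$$\Pr[d_j(t)\ge x]\le\sum_{k\ge x/3}2\cdot4^k\nu^{k/10}\le4\cdot2^{-10x}. \tag{16}$$

### C.3 Passing to the full model

As $J\to\infty$, the truncated models converge uniformly to the continuous model $g$. A weak subsequential limit of their stationary laws is therefore a stationary law for $g$. Inequality (16) concerns finitely many tokens, so it holds in this limit. Draw the prompt for $\theta$ from the past of this law.

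A window of $N$ tokens determines $m_j$ for some $j=\log_{16}N-O_a(1)$. Apply (16) with $x=\lceil j/2\rceil$. At every time, the first $\lfloor j/2\rfloor$ symbols of $\theta$ are recovered with error at most $4\cdot32^{-j}$, which is below $1/N$ for large $N$. These symbols carry
$$\lfloor j/2\rfloor B\log2=\big(\tfrac18-o(1)\big)B\log N$$
nats. Since $B\ge a^2/(2a_*^2)$, Theorem 3.2 follows. ∎
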